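\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\DeclareMathOperator*{\EE}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rs}[1]{\overline{R_{#1}}(H_{\Qc})}
\newcommand{\As}[1]{\overline{A_{#1}}(H_{\Qc})}

\title{A Short Proof of the PAC-Bayes Bounds\\ for Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two generalization bounds of Viallard, Vidot, Habrard and Morvant for the adversarial risks of a majority vote.
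The usual route to such bounds compares the losses with Bernoulli variables and estimates a binomial sum.
We bound the supremum of a product of mean one by integrating its derivative.
The resulting proof {\it (i)} treats both bounds and all sample sizes at once, {\it (ii)} uses only calculus and the inequalities of Jensen and Markov, and {\it (iii)} yields the full statements, with the constant $2\sqrt m$ of the second bound lowered to $1+\sqrt m$.
\end{abstract}

\section{Introduction}

A classifier that is accurate on unseen data may still be defeated by very small changes of its input \citep{Szegedy2014}.
One therefore wants guarantees that hold on perturbed examples.
\citet{Viallard2021} obtained such guarantees for weighted majority votes through the PAC-Bayesian theory \citep{ShaweTaylor1997,McAllester1998}.
They attach $n$ random perturbations to each of $m$ examples and prove two bounds.
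Their Theorem~6 concerns the loss averaged over the perturbations, and their Theorem~7 concerns the worst of the $n$ perturbations.
In both proofs the probabilistic work is done by an imported theorem.
The first is a PAC-Bayes bound for dependent data, based on fractional colorings of a graph.
The second rests on a moment inequality of \citet{Maurer2004}, proved with Stirling's formula and completed by a numerical check for small $m$.

In this paper we prove both theorems without importing any PAC-Bayesian or concentration result.
Given independent losses $L_1,\dots,L_m\in[0,1]$ with mean $\mu$, we consider
\begin{equation}\label{eq:M}
M(\lambda)=\prod_{i=1}^m\frac{1-L_i+L_ie^{\lambda}}{1-\mu+\mu e^{\lambda}},\qquad \lambda\in\mathbb R .
\end{equation}
This product has mean one for each $\lambda$, and the only difficulty is that $\lambda$ has to be chosen after seeing the data.
Now a function cannot exceed its initial value by more than the integral of the positive part of its derivative.
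Moreover, under the density $M(\lambda)$, the ratio $M'(\lambda)/M(\lambda)$ is a sum of $m$ independent, centered, bounded variables.
Bounding this sum term by term gives the first theorem, and bounding it through its variance gives the second.

\medskip\noindent
\textbf{Organization of the paper.}
Section~\ref{sec:basics} fixes the notation and reviews earlier work.
The results are stated in Section~\ref{sec:results}, and Section~\ref{sec:comparison} compares the argument with the existing ones.
The Appendix contains the complete proofs.

\section{Basics on adversarially robust PAC-Bayes}\label{sec:basics}

\subsection{General setting}

We use the setting of \citet{Viallard2021}.
Let $D$ be a distribution on $\mathbb R^d\times\{-1,+1\}$.
To each example $(x,y)$ is attached a distribution $\omega_{(x,y)}$ on the allowed perturbations.
We write $\Db$ for the law of $((x,y),\epsilon)$ when $(x,y)\sim D$ and $\epsilon\sim\omega_{(x,y)}$.
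We write $\Db^n$ for the law of $((x,y),\Ec)$, where $\Ec$ lists $n$ independent draws from $\omega_{(x,y)}$.
The learning sample $\Sbf$ consists of $m$ independent blocks $Z_i=((x_i,y_i),\Ec_i)$ with law $\Db^n$.
Throughout, $m,n\ge1$, $\delta\in(0,1]$, and all functions are assumed measurable.

Let $\Hc$ be a set of voters $h:\mathbb R^d\to[-1,1]$.
A distribution $\Qc$ on $\Hc$ defines the majority vote $H_\Qc(x)=\operatorname{sign}\EE_{h\sim\Qc}h(x)$.
With the linear loss $\ell_h(x,y)=\frac12(1-yh(x))\in[0,1]$, the surrogate \emph{averaged} and \emph{averaged-max} risks and their empirical versions are
\begin{align*}
\Rs{\Db}&=\EE_{\Db}\ \EE_{h\sim\Qc}\ell_h(x+\epsilon,y),
&\Rs{\Sbf}&=\frac1{mn}\sum_{i=1}^m\sum_{\epsilon\in\Ec_i}\EE_{h\sim\Qc}\ell_h(x_i+\epsilon,y_i),\\
\As{\Db^n}&=\EE_{\Db^n}\max_{\epsilon\in\Ec}\EE_{h\sim\Qc}\ell_h(x+\epsilon,y),
&\As{\Sbf}&=\frac1m\sum_{i=1}^m\max_{\epsilon\in\Ec_i}\EE_{h\sim\Qc}\ell_h(x_i+\epsilon,y_i).
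\end{align*}
If $H_\Qc(x)\ne y$, then $\EE_{h\sim\Qc}\ell_h(x,y)\ge\frac12$.
Hence the corresponding 0-1 risks of the majority vote are at most $2\Rs{\Db}$ and $2\As{\Db^n}$.

The divergences are the usual ones:\footnote{The formula for $\KL$ printed in Theorem~6 of \citet{Viallard2021} has $\Pc$ and $\Qc$ exchanged; the results invoked in their proofs use the definition given here. Their formula for $\TV$ divides by $\pi(\epsilon)$. We clear the denominator, as they do in the footnote following their Theorem~7.}
$\KL(\Qc\|\Pc)=\EE_{\Qc}\ln\frac{d\Qc}{d\Pc}$, which is $+\infty$ unless $\Qc\ll\Pc$, and
\[
\kl(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},
\qquad
\TV(\rho\|\pi)=\frac12\sum_\epsilon|\rho(\epsilon)-\pi(\epsilon)|,
\]
with $0\ln(0/t)=0$ for $t\ge0$ and $s\ln(s/0)=+\infty$ for $s>0$.
We write $t_+=\max(t,0)$.

\subsection{Related works}

\paragraph{PAC-Bayes bounds for bounded losses.}
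The $\kl$ form of the PAC-Bayes theorem is due to \citet{Langford2001} and \citet{Seeger2002}.
\citet{Maurer2004} proved it for $[0,1]$-valued losses with the constant $2\sqrt m$ when $m\ge8$, and \citet[Lemma~19]{Germain2015} checked the remaining cases numerically.
\citet{Viallard2021} use this version for their Theorem~7, and the chromatic bound of \citet{Ralaivola2010} for their Theorem~6.
Treating an example and its perturbations as a single observation, as we do, is not new.
They do so themselves for Theorem~7, and \citet{Lyle2020} give PAC-Bayes bounds for losses averaged over the augmented copies of an example.

\paragraph{Bounds with a free parameter.}
For a fixed $\lambda<0$, Equation~\eqref{eq:uniform} below with $C=1$ is the bound of \citet[Theorem~1.2.6]{Catoni2007}.
It is known that optimizing $\lambda$ produces $\kl$ \citep{Germain2009,Foong2021}.
\citet{Rodriguez2023} deduce a version uniform in $\lambda$ from the $\kl$ bound, whereas we argue in the opposite direction.
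The closest PAC-Bayesian proof is that of \citet{Jang2023}.
Up to a change of parameter, the product~\eqref{eq:M} is their wealth of a constant bet.
They control its supremum with the regret bound of a betting algorithm, which also makes their result uniform in $m$.
\citet{Ming2026} obtain a tail bound for the one-sided supremum of this product by expanding it in elementary symmetric polynomials.
We need neither a regret bound nor an expansion.

\paragraph{Suprema and derivatives.}
Controlling a supremum over a parameter through a derivative is a classical device \citep[e.g.,][]{Davies1977}.
In their work on mutual information, \citet{Gorecki2024} use it to bound the total mass of a maximized likelihood by $1+\frac12\int\sqrt F$, where $F$ is the Fisher information.
The second estimate of our Lemma~\ref{lem:sup} is an instance of that computation.
Our contribution is to apply the device to~\eqref{eq:M}, where it produces both PAC-Bayesian constants.
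We are not aware of an earlier proof along these lines.

\section{Adversarially robust PAC-Bayes from a derivative}\label{sec:results}

\subsection{The cost of choosing the parameter}

For $t\in[0,1]$ and $\lambda\in\mathbb R$, define
\[
\Phi_\lambda(t)=\ln(1-t+te^\lambda),
\qquad
a_\lambda(t)=\partial_\lambda\Phi_\lambda(t)=\frac{te^\lambda}{1-t+te^\lambda}\in[0,1].
\]
One more differentiation gives
\begin{equation}\label{eq:logistic}
\partial_\lambda a_\lambda(t)=a_\lambda(t)\big(1-a_\lambda(t)\big)\le\tfrac14 .
\end{equation}
With this notation, $\ln M(\lambda)=\sum_i\Phi_\lambda(L_i)-m\Phi_\lambda(\mu)$.
The following lemma is the only place where independence is used.

\begin{lemma}\label{lem:sup}
For any independent $L_1,\dots,L_m\in[0,1]$ with common mean $\mu$, the product~\eqref{eq:M} satisfies
\[
\EE\sup_{\lambda\in\mathbb R}M(\lambda)\le 1+m,
\qquad\text{and}\qquad
\EE\sup_{\lambda\in[-4,0]}M(\lambda)\le1+\sqrt m .
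\]
\end{lemma}

The factors of $M(\lambda)$ are affine in the losses, so their means are known exactly.
This is why no comparison with Bernoulli variables is needed.

\subsection{From one voter to all posteriors}

Let $Z_1,\dots,Z_m$ be i.i.d.\ and let $L(h,z)\in[0,1]$ be any loss.
For a posterior $\Qc$ on $\Hc$, put
\[
\mu_h=\EE L(h,Z_1),\qquad p=\EE_{h\sim\Qc}\mu_h,\qquad q=\EE_{h\sim\Qc}\frac1m\sum_{i=1}^mL(h,Z_i).
\]
Let $(I,C)$ be either $(\mathbb R,\,1+m)$ or $([-4,0],\,1+\sqrt m)$.
The standard change of measure turns Lemma~\ref{lem:sup} into the following statement: with probability at least $1-\delta$, for all $\Qc$ and all $\lambda\in I$,
\begin{equation}\label{eq:uniform}
\lambda q-\Phi_\lambda(p)\le\frac1m\Big[\KL(\Qc\|\Pc)+\ln\frac C\delta\Big].
\end{equation}
Choosing $\lambda$ then gives the next proposition.

\begin{proposition}\label{prop:pb}
For any prior $\Pc$ on $\Hc$, each of the following holds with probability at least $1-\delta$, simultaneously for all posteriors $\Qc$:
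\begin{align}
2(p-q)^2\le\kl(q\|p)&\le\frac1m\Big[\KL(\Qc\|\Pc)+\ln\frac{m+1}\delta\Big],\label{eq:pb-kl}\\
p&\le q+\sqrt{\frac1{2m}\Big[\KL(\Qc\|\Pc)+\ln\frac{1+\sqrt m}\delta\Big]}.\label{eq:pb-sqrt}
\end{align}
\end{proposition}

The $\kl$ bound needs the optimal $\lambda$, which can be anywhere on the line.
The square-root bound only needs $\lambda=4(q-p)$, which lies in $[-4,0]$ whenever there is something to prove.

\subsection{PAC-Bayesian bounds on the adversarial risks}

We apply Proposition~\ref{prop:pb} to the blocks $Z_i=((x_i,y_i),\Ec_i)$.
Averaging the loss inside each block gives Theorem~6 of \citet{Viallard2021}.

\begin{theorem}\label{th:avg}
For any $\Db$, any set of voters $\Hc$, any prior $\Pc$ on $\Hc$ and any $n$, with probability at least $1-\delta$ over $\Sbf$, every posterior $\Qc$ satisfies
\begin{align}
&\kl\big(\Rs{\Sbf}\,\big\|\,\Rs{\Db}\big)\le\frac1m\Big[\KL(\Qc\|\Pc)+\ln\frac{m+1}\delta\Big],\label{eq:avg-kl}\\
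&\Rs{\Db}\le\Rs{\Sbf}+\sqrt{\frac1{2m}\Big[\KL(\Qc\|\Pc)+\ln\frac{m+1}\delta\Big]}.\label{eq:avg-sqrt}
\end{align}
\end{theorem}

We next take the maximum inside each block.
Let $\epsilon_i^h$ maximize $\ell_h(x_i+\epsilon,y_i)$ over $\epsilon\in\Ec_i$, with ties broken by any measurable rule, and let $\rho_i^h$ be the Dirac distribution at $\epsilon_i^h$.

\begin{theorem}\label{th:max}
For any $\Db$, any set of voters $\Hc$, any prior $\Pc$ on $\Hc$ and any $n$, with probability at least $1-\delta$ over $\Sbf$, for every posterior $\Qc$ and all distributions $\pi_1,\dots,\pi_m$ on $\Ec_1,\dots,\Ec_m$ that do not depend on $h$,
\begin{align}
\As{\Db^n}&\le\frac1m\EE_{h\sim\Qc}\sum_{i=1}^m\max_{\epsilon\in\Ec_i}\ell_h(x_i+\epsilon,y_i)+\gamma(\Qc)\label{eq:max-0}\\
&\le\As{\Sbf}+\frac1m\sum_{i=1}^m\EE_{h\sim\Qc}\TV(\rho_i^h\|\pi_i)+\gamma(\Qc),\label{eq:max-1}
\end{align}
where $\gamma(\Qc)=\sqrt{\frac1{2m}\big[\KL(\Qc\|\Pc)+\ln\frac{1+\sqrt m}\delta\big]}$.
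\end{theorem}

Theorem~7 of \citet{Viallard2021} is this statement with $2\sqrt m$ in place of $1+\sqrt m$.
It follows because $1+\sqrt m\le2\sqrt m$.

\section{Comparison with the existing proofs}\label{sec:comparison}

The shortest earlier route that we know is already simpler than the original proof.
It groups the perturbations into blocks, which removes the dependency graph, and then follows \citet{Maurer2004}.
Table~\ref{tab:steps} compares our proof with that route.

\begin{table}[ht]
\centering\small
\caption{Steps of the two proofs. Both also use the blocks, Markov's inequality and the change of measure.}
\label{tab:steps}
\smallskip
\begin{tabular}{p{0.21\textwidth}p{0.38\textwidth}p{0.31\textwidth}}
\toprule
Step & Blocks and Maurer's argument & This paper\\
\midrule
Moment bound & Convex comparison with Bernoulli variables, then reduction to $\sum_k\binom mk(\frac km)^k(1-\frac km)^{m-k}$ & Integration of $M'(\lambda)_+$\\[2pt]
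Constant $m+1$ & Each term is at most $1$ & $(A-a)_+\le A(1-a)$\\[2pt]
Constant $2\sqrt m$ & Stirling's formula with remainder, comparison of a Riemann sum with a Beta integral, numerical check for $m<8$ & A variable in $[0,1]$ has variance at most $\frac14$\\[2pt]
Average over $\Qc$ & Joint convexity of $\kl$ & Concavity of $\ln$\\[2pt]
Final form & Pinsker's inequality & Choice of $\lambda$, Taylor's formula\\
\bottomrule
\end{tabular}
\end{table}

The saving is largest for Theorem~\ref{th:max}, where the longest part of the earlier proof becomes a one-line variance bound valid for every $m$.
For Theorem~\ref{th:avg} alone the earlier route does not need Stirling's formula, so the saving is smaller: it consists of the Bernoulli comparison, the binomial computation and the joint convexity of $\kl$.

\section{Conclusion}

Both adversarial bounds of \citet{Viallard2021} follow from differentiating one product, and their two constants come from two elementary estimates of the same sum.
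The proof uses nothing about a block except that its loss lies in $[0,1]$.
Proposition~\ref{prop:pb} therefore also applies when the perturbations of an example are dependent, as the iterates of a fixed attack are, or when their losses are aggregated in another way.
A natural question is whether the same differentiation gives equally short proofs for unbounded losses.

\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

Sections~\ref{app:lemma} and~\ref{app:prop} contain the probabilistic argument.
Sections~\ref{app:avg} and~\ref{app:max} apply it to the two adversarial risks.

\section{Proof of Lemma~\ref{lem:sup}}\label{app:lemma}

{\bf Lemma~\ref{lem:sup}.}
{\it For independent $L_1,\dots,L_m\in[0,1]$ with mean $\mu$, we have $\EE\sup_{\mathbb R}M\le1+m$ and $\EE\sup_{[-4,0]}M\le1+\sqrt m$.}

\begin{proof}
Fix $\lambda$.
Let $f_i>0$ be the $i$-th factor of $M(\lambda)$, and put $A_i=a_\lambda(L_i)$ and $a=a_\lambda(\mu)$.
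Both $f_i$ and $f_iA_i=L_ie^\lambda/(1-\mu+\mu e^\lambda)$ are affine in $L_i$, so $\EE f_i=1$ and $\EE f_iA_i=a$.
Thus $M(\lambda)$ is a probability density of product form.
Under $\Et[\,\cdot\,]=\EE[M(\lambda)\,\cdot\,]$, the variables $A_i\in[0,1]$ are therefore independent with mean $a$.

We have $M'(\lambda)=M(\lambda)\,T$ with $T=\sum_i(A_i-a)$, so $\EE M'(\lambda)_+=\Et\,T_+$.
Since $(A_i-a)_+\le A_i(1-a)$, Equation~\eqref{eq:logistic} gives
\begin{equation}\label{eq:first}
\EE M'(\lambda)_+\le m\,a(1-a)=m\,\partial_\lambda a_\lambda(\mu).
\end{equation}
Under $\Et$, the sum $T$ is centered and each $A_i$ has variance at most $a-a^2\le\frac14$, so we also have
\begin{equation}\label{eq:second}
\EE M'(\lambda)_+=\tfrac12\,\Et|T|\le\tfrac12\big(\Et\,T^2\big)^{1/2}\le\tfrac14\sqrt m .
\end{equation}
For $u<v$ we have $\sup_{[u,v]}M\le M(u)+\int_u^vM'(\lambda)_+\,d\lambda$, and hence
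\[
\EE\sup_{[u,v]}M\le1+\int_u^v\EE M'(\lambda)_+\,d\lambda .
\]
By~\eqref{eq:first}, the integral is at most $m\big(a_v(\mu)-a_u(\mu)\big)\le m$, and monotone convergence as $[u,v]\uparrow\mathbb R$ proves the first claim.
By~\eqref{eq:second}, the integral over $[-4,0]$ is at most $\sqrt m$, which proves the second.
\end{proof}

\section{Proof of Proposition~\ref{prop:pb}}\label{app:prop}

{\bf Proposition~\ref{prop:pb}.}
{\it Each of Equations~\eqref{eq:pb-kl} and~\eqref{eq:pb-sqrt} holds with probability at least $1-\delta$, simultaneously for all $\Qc$.}

\begin{proof}
Let $(I,C)$ be $(\mathbb R,1+m)$ or $([-4,0],1+\sqrt m)$, and let $M_h$ be the product~\eqref{eq:M} for the losses $L(h,Z_i)$.
By Lemma~\ref{lem:sup}, Tonelli's theorem and Markov's inequality, the event
\[
\EE_{h\sim\Pc}\sup_{\lambda\in I}M_h(\lambda)\le C/\delta
\]
has probability at least $1-\delta$.
On this event, take any $\lambda\in I$ and any $\Qc$ with $\KL(\Qc\|\Pc)<\infty$, the other posteriors being trivial.
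The function $\Phi_\lambda$ is concave, with $\Phi_\lambda(0)=0$ and $\Phi_\lambda(1)=\lambda$.
Hence $\Phi_\lambda(t)\ge\lambda t$ on $[0,1]$, and $\EE_{h\sim\Qc}\Phi_\lambda(\mu_h)\le\Phi_\lambda(p)$.
With $r=d\Qc/d\Pc$, these two facts and Jensen's inequality give
\begin{align*}
m\big[\lambda q-\Phi_\lambda(p)\big]\le\EE_{h\sim\Qc}\ln M_h(\lambda)
&=\KL(\Qc\|\Pc)+\EE_{h\sim\Qc}\ln\frac{M_h(\lambda)}{r(h)}\\
&\le\KL(\Qc\|\Pc)+\ln\EE_{h\sim\Pc}M_h(\lambda).
\end{align*}
This proves~\eqref{eq:uniform}, and it remains to choose $\lambda$.

First, $\sup_{\lambda\in\mathbb R}[\lambda q-\Phi_\lambda(p)]=\kl(q\|p)$.
Indeed, for $p,q\in(0,1)$ this concave function of $\lambda$ is stationary at $e^\lambda=\frac{q(1-p)}{p(1-q)}$, where it equals $\kl(q\|p)$.
If $p$ or $q$ is in $\{0,1\}$, the function is monotone and the identity follows by letting $\lambda\to\pm\infty$.
With $I=\mathbb R$, we obtain the right inequality of~\eqref{eq:pb-kl}.

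Second, Taylor's formula and~\eqref{eq:logistic} give $\Phi_\lambda(p)\le\lambda p+\lambda^2/8$, as in \citet{Hoeffding1963}.
Therefore
\[
\lambda q-\Phi_\lambda(p)\ge2(p-q)^2\qquad\text{for }\lambda=4(q-p),
\]
which proves the left inequality of~\eqref{eq:pb-kl}.
If $q\le p$, this $\lambda$ lies in $[-4,0]$, and~\eqref{eq:uniform} with $I=[-4,0]$ gives~\eqref{eq:pb-sqrt}.
If $q>p$, then~\eqref{eq:pb-sqrt} is trivial.
\end{proof}

\section{Proof of Theorem~\ref{th:avg}}\label{app:avg}

{\bf Theorem~\ref{th:avg}.}
{\it With probability at least $1-\delta$, Equations~\eqref{eq:avg-kl} and~\eqref{eq:avg-sqrt} hold for all $\Qc$.}

\begin{proof}
For a block $z=((x,y),\Ec)$, let $L(h,z)=\frac1n\sum_{\epsilon\in\Ec}\ell_h(x+\epsilon,y)$.
Then $q=\Rs{\Sbf}$.
Each perturbation of a block, paired with its example, has law $\Db$, so $p=\Rs{\Db}$.
Both claims now follow from~\eqref{eq:pb-kl}.
\end{proof}

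\section{Proof of Theorem~\ref{th:max}}\label{app:max}

{\bf Theorem~\ref{th:max}.}
{\it With probability at least $1-\delta$, Equations~\eqref{eq:max-0} and~\eqref{eq:max-1} hold for all $\Qc$ and all $\pi_1,\dots,\pi_m$ that do not depend on $h$.}

\begin{proof}
Let $L(h,z)=\max_{\epsilon\in\Ec}\ell_h(x+\epsilon,y)$.
A maximum of expectations is at most the expectation of the maximum, so $\As{\Db^n}\le p$, and~\eqref{eq:pb-sqrt} gives~\eqref{eq:max-0}.

For~\eqref{eq:max-1}, put $w=\pi_i(\epsilon_i^h)$, so that $\TV(\rho_i^h\|\pi_i)=1-w$.
Since the losses lie in $[0,1]$,
\[
L(h,Z_i)\le w\,L(h,Z_i)+1-w\le\EE_{\epsilon\sim\pi_i}\ell_h(x_i+\epsilon,y_i)+\TV(\rho_i^h\|\pi_i).
\]
As $\pi_i$ does not depend on $h$, the expectations over $h\sim\Qc$ and $\epsilon\sim\pi_i$ commute, and so
\[
\EE_{h\sim\Qc}L(h,Z_i)\le\max_{\epsilon\in\Ec_i}\EE_{h\sim\Qc}\ell_h(x_i+\epsilon,y_i)+\EE_{h\sim\Qc}\TV(\rho_i^h\|\pi_i).
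\]
Averaging over $i$ proves~\eqref{eq:max-1}.
\end{proof}

\end{document}
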